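# Vote, then average: stacking based graph convolution is nearly minimax on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking based graph networks let several base models classify each node, take a vote, and propagate the result over the graph. Linear propagation mixes classes, and this over-smoothing is widely regarded as its basic defect. We determine how much accuracy it must cost when the base models err independently and the true labeling has a bounded cut. Suppose that the best possible method misclassifies a fraction $\delta$ of the nodes of a given weighted graph. Then voting over a constant factor more base models, followed by one averaging matrix, misclassifies a fraction $O(\delta\log\log(1/\delta))$, up to an additive term of polylogarithmically many nodes. The matrix is found by linear programming, and the constants do not depend on the graph or the number of classes. Neither loss can be removed: the double logarithm is necessary on cubic graphs, and with an unchanged ensemble every linear filter can be polynomially suboptimal. Replacing the average by a graph cut removes the double logarithm on every graph.

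*Keywords:* Graph convolutional network; stacking; over-smoothing; minimax risk.

*Mathematics Subject Classification:* 62C20, 68T05, 05C21

## 1. Introduction

Graph convolutional networks (GCNs) [18] classify nodes by averaging information along edges. A simple and competitive way to use this idea is to predict each node from its own features and only then propagate the predictions [8, 13, 14]. The SStaGCN model of Cai, Xiong and Lv [5] is of this kind. It runs several base models, combines them, preferably by a vote, and feeds the result to a GCN. Its authors observe that accuracy then decays more slowly with depth. Their generalization bound compares training and test error, but does not say whether either is close to the best possible.

There is reason for doubt. Averaging removes noise, but it also mixes nodes of different classes, which is the over-smoothing phenomenon [20]. In regression the defect is provable: over total variation classes, every linear smoother can be polynomially worse than a nonlinear estimator [10, 23]. This raises a question. On a given graph, how much accuracy is lost by voting and then averaging, compared with an arbitrary procedure that sees all the base predictions?

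We answer this question for every weighted graph, with each graph compared against its own minimax risk. Our contributions are the following.

- We construct an averaging matrix whose error rate is within a factor $O(\log\log(1/\delta))$ of the minimax rate $\delta$, using a constant factor more base models (Theorem 1).
- We show that voting followed by a graph cut attains the minimax risk up to an absolute constant in the same sense (Theorem 2).
- We prove that both the double logarithm and an enlargement of the ensemble are necessary for averaging (Theorems 3 and 4). We also show that tuning the depth of the usual convolution is not enough (Theorem 5).

Section 2 reviews earlier work. Section 3 describes the method and its guarantees, Section 4 gives the matching limitations, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related Work

**Graph convolutional networks and over-smoothing**

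Linear propagation underlies SGC [24], APPNP [13], Correct and Smooth [14], and graph stacking [8]. The trade-off between denoising and mixing has been quantified for random graph models [17, 25], and locally Bayes optimal message passing is known for sparse block models [2]. Bentdal, Blaser and Tai [3] give a graph on which APPNP loses a community while a nonlinear sharpening step keeps it. These results concern particular graph models or particular filters.

**Estimation on arbitrary graphs**

The graph cut estimator goes back to Greig, Porteous and Seheult [12]. The closest statistical result is that of Fan and Guan [11]. For real signals under squared loss, they prove minimax optimality of a cut-penalized estimator on graphs of small average degree, and on general graphs when the cut is reweighted by effective resistances. We borrow their observation that an approximate minimizer suffices. Cesa-Bianchi et al. [7] characterize online mistakes up to logarithms, also through a resistance-weighted cut. Here the weights are arbitrary and the loss is misclassification. To our knowledge, no graph-by-graph optimality theorem for thresholded linear propagation was previously known.

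**Tools**

We use duality between routings and edge lengths, as in [22], and a variable-radius version of the random partition of Călinescu, Karloff and Rabani [6]. Theorem 2 uses the sampling idea of Karger, Klein and Tarjan [16] and the idea of counting cuts by random contraction [15]. Theorem 3 uses homology covers, whose cut structure was exploited by Arzhantseva, Guentner and Špakula [1]. Lemma 1 is a Fano-type argument in the spirit of [9].

## 3. The proposed approach

### 3.1. Graph convolutional networks

Let $G=(V,\mathcal E,w)$ be an undirected graph with $N\ge2$ nodes, positive edge weights and weighted adjacency matrix $A$. Write $\partial(S)$ for the total weight of the edges leaving $S\subseteq V$. For a labeling $y\in[K]^V$ with $K\ge2$, write $\operatorname{cut}(y)$ for the total weight of the edges whose ends have different labels.

Let $X\in\mathbb R^{N\times K}$ hold class scores for the nodes. A linear filter $P$ predicts
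$$\hat y_v=\arg\max_c\,(PX)_{vc}.$$
Ties are always broken uniformly at random. We call $P$ an *averaging matrix* if it is nonnegative and its rows sum to one. Rescaling a row does not change the prediction. This class therefore covers all nonnegative combinations of powers of $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$.

### 3.2. Stacking

Fix $0<\beta\le1/4$. Each of $m$ base models predicts a label for every node. We assume that these $mN$ predictions are independent and that each is wrong with probability at most $\beta$. Their distributions are otherwise arbitrary.

Fix $k>0$. The *risk* of a procedure is its largest expected number of misclassified nodes, over all such distributions and all $y$ with $\operatorname{cut}(y)\le k$. The *minimax risk* $R_m(G,k)$ is the smallest risk of any procedure that sees $G$, $k$, $\beta$ and all the predictions. We put
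$$\bar R=R_m(G,k)+\ln(2N),\qquad q=\beta^m .$$

The plurality vote of $n$ base models is wrong only if at least half of them are. By Chernoff's bound, this has probability at most
$$(4\beta(1-\beta))^{n/2}\le\beta^{n/10}.\tag{1}$$
In particular, the vote of $720m$ base models errs with probability at most $q^{72}$.

### 3.3. The proposed approach

A node should average over many others, but should not draw much mass across light edges. Put $\varepsilon=q^5$ and consider the linear program
$$\Lambda=\min\ \lambda k+\sum_{v\in V}\sum_{s=1}^N\alpha_{vs}\,\varepsilon^s \tag{2}$$
over $\lambda,\alpha_{vs},z_{vsu}\ge0$, subject to two conditions:

1. $\sum_s\alpha_{vs}=1$, $\ \sum_u z_{vsu}=\alpha_{vs}$, and $z_{vsu}\le\alpha_{vs}/s$.
2. With $P_{vu}=\sum_s z_{vsu}$, one can simultaneously route $P_{vu}$ units of flow from each $v$ to each $u$, with total load at most $\lambda w_e$ on every edge $e$.

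Written with flow variables, (2) has polynomially many variables and constraints. The number $\alpha_{vs}$ is the weight that node $v$ gives to receptive fields of size $s$.

> **Algorithm 1 (vote, then average).**
> **Input:** $G$, $k$, $\beta$, and the predictions of $720m$ base models.
> 1. Let $x_v$ be the plurality vote at $v$, and let $X$ be the one-hot matrix of $x$.
> 2. Solve (2) to obtain the averaging matrix $P$.
> 3. Return $\hat y_v=\arg\max_c(PX)_{vc}$.

We also study a nonlinear variant, *vote, then cut*. Let $d_H$ denote Hamming distance. Given $\lambda>0$, this variant returns a possibly random labeling $\hat y$ such that, for every labeling $y$,
$$\mathbb E\big[d_H(\hat y,x)+\lambda\operatorname{cut}(\hat y)\mid x\big]\le d_H(y,x)+2\lambda\operatorname{cut}(y).\tag{3}$$
For $K=2$, one minimum cut computation gives (3) [12]. For general $K$, Kleinberg and Tardos [19] round the linear relaxation of this labeling problem so that the expected assignment cost is preserved and the cut cost is at most doubled. Solving their relaxation with penalty $2\lambda$ gives (3) in polynomial time.

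### 3.4. Minimax bounds

**Theorem 1.** *There is an absolute constant $C$ such that, for all $G,K,k,m$ and $\beta\le1/4$, the risk of Algorithm 1 is at most*
$$C\,\bar R\,\Big[1+\ln\Big(1+\frac{\ln(1/\delta)}m\Big)\Big],\qquad \delta=\min\{1,\bar R/N\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $G,K,k,m$ and $\beta\le1/4$, there is a $\lambda>0$ for which vote, then cut, with $720m$ base models has risk at most $C\bar R$.*

**Remark 1.** Neither bound involves the degrees, the weights or the number of classes. Apart from the additive term $\ln(2N)$, the loss in Theorem 1 depends on the target error rate and not on the size of the graph. It is bounded once $m$ is of order $\ln(1/\delta)$. We have not optimized the constants.

**Remark 2.** The benchmark may use any meta-model and may inspect each base prediction separately. Thus discarding the meta-model in favor of a vote, as in [5], costs only constant factors in ensemble size and risk. The two upper bounds use only that the votes are independent across nodes and err with probability at most $q^{72}$.

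## 4. Limits of linear propagation

The first result shows that the double logarithm remains however large a fixed ensemble the averaging matrix is given. Here $X$ may be the one-hot vote or the mean of the one-hot base predictions.

**Theorem 3.** *Fix $\beta\le1/4$, $m\ge120$ and $m'\ge1$. There is $c>0$ with the following property. For arbitrarily small $\delta$, there are an unweighted cubic graph and a $k$ with $\bar R\le\delta N$, such that every averaging matrix applied to the vote or the mean of $m'$ base models has risk at least $c\,\delta N\ln\ln(1/\delta)$.*

Next, the factor $720$ in Theorem 1 cannot be replaced by $1$, even if negative weights are allowed.

**Theorem 4.** *Let $K=2$, $\beta=1/4$ and $m=1$. For arbitrarily small $\delta$, there are a weighted graph and a $k$ with $\bar R\le\delta N$, such that every real matrix $P$ applied to the single base model has risk at least $\delta^{0.97}N$.*

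Finally, the matrix in Theorem 1 cannot in general be obtained by choosing the depth of the usual convolution.

**Theorem 5.** *Fix $\beta\le1/4$ and $m'\ge1$. There are $c>0$ and arbitrarily large weighted graphs, each with a $k$ such that $R_1(G,k)\le1$, for which every filter $\sum_{j\ge0}c_j\hat A^j$ with $c_j\ge0$ and $\sum_jc_j=1$, applied to the vote or the mean of $m'$ base models, has risk at least $cN$.*

## 5. Conclusion

Over-smoothing can ruin a fixed convolution at every depth. When the receptive fields are fitted to the graph and the ensemble grows by a constant factor, its worst-case cost is exactly a double logarithm of the inverse error rate.

The analysis assumes independent errors and a known bound $k$, and it does not cover the training of the base models. We do not know whether filters with negative weights can remove the double logarithm, or how small the ensemble factor can be.

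## Appendix

We first prove four lemmas and then the theorems. Throughout,
$$t_0=32R_m(G,k)+\ln(2N),$$
so $1<\bar R\le t_0\le32\bar R$. The set of nodes with a wrong vote is denoted by $E$. If nodes lie in $E$ independently with probability at most $p$, then a union bound gives
$$\Pr(|T\cap E|\ge a)\le2^{|T|}p^{a}\qquad\text{for every fixed }T\subseteq V.\tag{4}$$

The first lemma says that a random set with small boundary, which no fixed set approximates, is too hard to recover.

**Lemma 1.** *Let $t\ge t_0$. Let $S$ be a random set and $\Omega$ an event on which $t\le|S|\le2t$ and $\partial(S)\le k$. Suppose that for every fixed $T$ with $|T|\le3t$,*
$$\Pr\big(\Omega\cap\{|S\triangle T|\le t/16\}\big)\le(q/2)^{2t}.\tag{5}$$
*Then $\Pr(\Omega)<1/N$.*

*Proof.* For $|T|>3t$ the event in (5) is empty, so (5) holds for all $T$. Suppose that $\Pr(\Omega)\ge1/N$. Draw $S$ conditionally on $\Omega$, and let $y=2$ on $S$ and $y=1$ elsewhere. Let each of the $m$ base models exchange these two labels independently with probability $\beta$.

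Take any procedure, and let $\hat S$ be the set it labels $2$. If the predictions were instead generated from $y\equiv1$, then $\hat S$ would be independent of $S$. The event $|S\triangle\hat S|\le t/16$ would then have probability at most $N(q/2)^{2t}$.

Given $S$, the likelihood ratio of the true data to these null data is at most $\beta^{-m|S|}\le q^{-2t}$. The true probability of the event is therefore at most $N4^{-t}\le1/2$. Hence every procedure has risk at least $t/32>R_m(G,k)$, a contradiction. ∎

**Lemma 2.** *Let $d$ be a pseudometric on $V$, possibly taking the value $\infty$, and let $\rho:V\to[0,\infty)$ be $1$-Lipschitz. Call $v$ a center if $\rho_v>0$. Suppose that for every center the ball $B_v=\{u:d(u,v)\le\rho_v/2\}$ has at most $b$ nodes, and put $H=1+\ln b$. Then there are disjoint, possibly empty, sets $S_v\subseteq B_v$, indexed by the centers, such that*
$$\sum_v\rho_v|S_v|\ge\frac89\sum_v\rho_v,\qquad \sum_v\rho_v\,\partial(S_v)\le28H\sum_{uu'\in\mathcal E}w_{uu'}\,d(u,u').$$

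*Proof.* Order the centers uniformly at random, and independently draw $\xi$ uniformly from $[0,1/8]$. Say that a center $v$ captures $u$ if $d(u,v)\le\xi\rho_v$. Put $u$ into $S_v$ for the first center $v$ that captures it, if there is one.

Every center captures itself, so it belongs to some set. If $u\in S_v$, the Lipschitz property gives
$$\tfrac89\rho_u\le\rho_v\le\tfrac87\rho_u.\tag{6}$$
The first inequality of the lemma thus holds for every outcome.

Fix a center $u$ and a neighbor $u'$. We claim that
$$\rho_u\Pr(u'\text{ is not in the set containing }u)\le12H\,d(u,u').\tag{7}$$
This is clear if $d(u,u')\ge\rho_u/8$. Otherwise, any center $v$ that can capture $u$ or $u'$ satisfies $d(u,v)\le(\rho_u+\rho_v)/8$. The Lipschitz property then gives, in turn,
$$\rho_v\le\tfrac97\rho_u,\qquad d(u,v)\le\tfrac27\rho_u,\qquad \rho_v\ge\tfrac57\rho_u.$$
All such centers lie in $B_u$, so there are at most $b$ of them.

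List these centers by increasing $\min\{d(u,v),d(u',v)\}/\rho_v$. The two nodes are separated only if the first center that captures either of them captures exactly one. For the $j$-th center $v$ in the list to do so, $\xi$ must fall in an interval of length at most $d(u,u')/\rho_v$. Moreover, $v$ must precede the first $j-1$ listed centers in the random order. These independent events have joint probability at most
$$\frac{8\,d(u,u')}{j\rho_v}\le\frac{12\,d(u,u')}{j\rho_u}.$$
Summing over $j$ proves (7).

Now sum over both ends of every edge and use (6). Since $2\cdot\frac87\cdot12<28$, the second inequality holds in expectation, and hence for some outcome. ∎

For the graph cut estimator, define
$$F_\lambda(E)=\max_{S\subseteq V}\Big(2|S\cap E|-\tfrac12|S|-\lambda\,\partial(S)\Big).$$
This quantity is nondecreasing in $E$ and lies in $[0,3N/2]$.

**Lemma 3.** *If $\hat y$ satisfies (3) and $y$ is the true labeling, then*
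$$\mathbb E\,d_H(\hat y,y)\le6\lambda\operatorname{cut}(y)+2\,\mathbb EF_\lambda(E).$$

*Proof.* Let $D=\{v:\hat y_v\ne y_v\}$. We have
$$d_H(\hat y,x)-d_H(y,x)\ge|D|-2|D\cap E|,\qquad \partial(D)\le\operatorname{cut}(\hat y)+\operatorname{cut}(y).$$
By (3), the expectation of $|D|-2|D\cap E|+\lambda\partial(D)$ is at most $3\lambda\operatorname{cut}(y)$. By definition, this quantity is at least $|D|/2-F_\lambda(E)$. ∎

For the last lemma, use only labels $1$ and $2$, and let $m'$ base models exchange them independently with probability $\beta$. Let $Z_u\in[0,1]$ be the score that the vote, or the mean, gives to the wrong label at $u$. The $Z_u$ are independent and identically distributed. Put
$$\mu=\mathbb EZ_u\in(0,1/4],\qquad\eta=\mu/4,\qquad\zeta=\beta^{m'}\le\Pr(Z_u=1).$$

**Lemma 4.** *Let $p$ be row $v$ of an averaging matrix.*

*(a) If $\sum_{u\in B}p_u\ge\frac12-\eta$ for a set $B$, then under $y\equiv1$ node $v$ is misclassified with probability at least $\eta\zeta^{|B|}$.*

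*(b) If $y$ is a random labeling with $y_v=2$ and $\mathbb E\sum_up_u\mathbf 1\{y_u=2\}\le\frac12-\frac\eta2$, then $v$ is misclassified with probability at least $\eta/2$.*

*Proof.* (a) With probability at least $\zeta^{|B|}$, we have $Z_u=1$ throughout $B$. This suffices if $B$ has mass greater than $1/2$. Otherwise $Y=\sum_{u\notin B}p_uZ_u$ lies in $[0,1]$ and has mean at least $2\eta$. So, independently, $Y>\eta$ with probability at least $\eta$. The wrong label then has score greater than $1/2$.

(b) The expected score of label $2$ is at most
$$\mu+(1-2\mu)\big(\tfrac12-\tfrac\eta2\big)\le\tfrac12-\tfrac\eta4.$$
By Markov's inequality, this score is below $1/2$ with probability at least $\eta/2$. ∎

### Proof of Theorem 1

*Step 1: the risk is at most $8\Lambda$.* Put
$$a_v=\sum_uP_{vu}\mathbf 1\{y_u\ne y_v\},\qquad n_v=\sum_{u\in E}P_{vu}.$$
An error at $v$ requires $a_v+n_v\ge1/2$. Its indicator is therefore at most $4a_v+8(n_v-\frac18)_+$.

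Flow between nodes with different labels must cross an edge cut by $y$. Hence $\sum_va_v\le\lambda\operatorname{cut}(y)\le\lambda k$.

A probability vector with entries at most $1/s$ is a convex combination of uniform distributions on sets of size $s$. For such a set $T$, (4) gives
$$\mathbb E\big(|T\cap E|/s-\tfrac18\big)_+\le(2q^9)^s\le\varepsilon^s.$$
By convexity, $\mathbb E(n_v-\frac18)_+\le\sum_s\alpha_{vs}\varepsilon^s$. Summing over $v$ proves the claim.

If $\Lambda\le t_0$, the theorem follows. Assume from now on that $\Lambda>t_0$.

*Step 2: duality.* Attach multipliers $\ell_e\ge0$ to the load constraints in (2). Minimizing over $\lambda$ imposes $\sum_ew_e\ell_e\le k$, and minimizing over flows selects shortest paths. By strong duality, there are such lengths, with shortest-path pseudometric $d$, for which
$$\Lambda=\sum_v\min_{1\le s\le N}\Big(\frac1s\sum_{i=1}^sr_v(i)+\varepsilon^s\Big).$$
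Here $0=r_v(1)\le r_v(2)\le\cdots$ are the distances from $v$ to all nodes. Define
$$\sigma_v=\min_s\big(r_v(s)+\varepsilon^s\big),\qquad \theta=\frac1N\sum_v\sigma_v,\qquad\rho_v=(\sigma_v-\theta/2)_+.$$
Then $\theta N\ge\Lambda$ and $\sum_v\rho_v\ge\theta N/2$. Each function $v\mapsto r_v(s)$ is $1$-Lipschitz, so $\sigma$ and $\rho$ are too.

For a center $v$, the ball $B_v$ of Lemma 2 satisfies $r_v(|B_v|)\le\sigma_v/2$. The definition of $\sigma_v$ then gives
$$\varepsilon^{|B_v|}\ge\sigma_v/2\ge\theta/4.\tag{8}$$
Let $b$ be the largest size of these balls. Since $\theta>\delta\ge1/N$ and $\ln(1/\varepsilon)\ge5m\ln4$, (8) implies
$$b\le1+\frac{\ln(1/\delta)}m\qquad\text{and}\qquad b\le\ln(2N).\tag{9}$$

Apply Lemma 2 and set $\pi_v=\rho_v/(28H)$. We obtain disjoint sets $S_v$ with
$$\pi_v\le\varepsilon^{|S_v|},\qquad\sum_v\pi_v\partial(S_v)\le k,\qquad a:=\sum_v\pi_v|S_v|\ge\frac{\Lambda}{63H}.\tag{10}$$

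*Step 3: these sets can be hidden.* Suppose that $t:=a/4\ge t_0$. Discard the sets with $\partial(S_v)>2k|S_v|/a$. By (10), they contribute at most $a/2$ to $a$.

Activate each remaining set independently with probability $\pi_v$, and let $U$ be the union of the active sets. Since $\mathbb E|U|\ge2t$ and $|U|\le N$, the event $\Omega=\{|U|\ge t\}$ has probability at least $t/N\ge1/N$.

On $\Omega$, add active sets one at a time until their union $S$ has at least $t$ nodes. By (9), $|S|\le t+b\le2t$. Consequently $\partial(S)\le(2k/a)\,2t=k$.

Fix $T$ with $|T|\le3t$. At most $|T|$ of the sets meet $T$, so (10) gives $\mathbb E\,\varepsilon^{-|U\cap T|}\le2^{|T|}$. The event in (5) forces $|U\cap T|\ge15t/16$. Its probability is therefore at most
$$2^{3t}\varepsilon^{15t/16}\le(q/2)^{2t},$$
where we used $\varepsilon=q^5$ and $q\le1/4$. This contradicts Lemma 1.

Hence $a<4t_0$, and (10) gives $\Lambda\le252Ht_0$. Step 1 and (9) complete the proof. ∎

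### Proof of Theorem 2

Put $t=t_0$ and $\lambda=128t/k$, and write $F=F_\lambda(E)$. We shall prove that
$$\Pr(F\ge2t)\le4/N.\tag{11}$$
Then $\mathbb EF\le2t+6$, and Lemma 3 bounds the risk by $772t+12$, as required. By monotonicity, we may assume that nodes lie in $E$ independently with probability exactly $q^{72}$.

Let $S_*$ be a maximizer in the definition of $F$, chosen as a function of $E$. Since $F\ge0$, we have $\lambda\partial(S_*)\le2|S_*|$. The set $S_*$ may be too large for Lemma 1, so we break it into pieces.

*Step 1: a random decomposition.* Independently of $E$, give each edge an exponential clock of rate $\lambda w_e$, and open the edge when its clock rings. The *pieces* are the components of the open subgraph induced on $S_*$ at time $1$.

Let $W(r)$ be the weight of the edges inside $S_*$ that join different components at time $r$. Components merge at rate $\lambda W(r)$, and there are at most $|S_*|$ mergers. Since $W$ is nonincreasing,
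$$\lambda\,\mathbb E[W(1)\mid E]\le|S_*|.$$
Thus, given $E$, with probability at least $1/2$,
$$\lambda W(1)\le2|S_*|.\tag{12}$$

*Step 2: large pieces contain few errors.* Call a piece large if it has at least $h=\ln(N+1)$ nodes, and let $U$ be the union of the large pieces. Consider the event
$$\mathcal D_s=\{|S_*|=s,\ |U\cap E|\ge s/16\}.$$
Given $E$ with $|S_*|=s$, all edges leaving $S_*$ are closed with probability at least $e^{-2s}$. This is independent of the edges inside $S_*$. When it happens, $U$ is a union of at most $s/h$ open components of the whole graph.

Those components are independent of $E$. Given them, there are at most $(N+1)^{s/h}=e^s$ such unions. Applying (4) to the unions with at most $s$ nodes gives
$$\Pr(\mathcal D_s)\le e^{2s}\,e^s\,2^s\,q^{72s/16}\le12^{-s}.$$
In particular, $\sum_{s\ge t}\Pr(\mathcal D_s)\le1/N$.

*Step 3: small pieces can be hidden.* Let $\Omega$ be the event that $F\ge2t$, that (12) holds, and that $|U\cap E|<|S_*|/16$. Since $F\ge2t$ implies $|S_*|\ge t$,
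$$\Pr(\Omega)\ge\tfrac12\Pr(F\ge2t)-1/N.\tag{13}$$

For a piece $Q$, put
$$g(Q)=2|Q\cap E|-\tfrac14|Q|-\tfrac\lambda{32}\partial(Q).$$
The boundaries of all pieces sum to $\partial(S_*)+2W(1)$. On $\Omega$ we therefore have
$$\sum_{Q\text{ small}}g(Q)\ge2|S_*\cap E|-\Big(\frac18+\frac14+\frac18\Big)|S_*|-\frac\lambda{32}\partial(S_*)\ge F\ge2t.$$

As $g(Q)\le2|Q|$, the small pieces with $g(Q)>0$ contain at least $t$ nodes in total. Each of them satisfies
$$|Q|<h\le t,\qquad|Q\cap E|\ge|Q|/8,\qquad\lambda\partial(Q)\le64|Q|.$$
Adding them one at a time produces a set $S$ with $t\le|S|\le2t$, $|S\cap E|\ge t/8$ and $\partial(S)\le128t/\lambda=k$.

If $|S\triangle T|\le t/16$, then $|T\cap E|\ge t/16$. For fixed $T$ with $|T|\le3t$, (4) bounds the probability of this by
$$2^{3t}q^{72t/16}\le(q/2)^{2t}.$$
Lemma 1 gives $\Pr(\Omega)<1/N$, and (13) yields (11). ∎

### Proof of Theorem 3

Use the notation of Lemma 4. Fix an integer $r$ with $(5/8)^r\le\eta/2$, and put $c_0=2^{-r}\eta/2$. For a large integer $\tau$, put
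$$b=3\cdot2^\tau,\qquad M=\lceil\zeta^{-b}\rceil.$$

*The graph.* Let $\Gamma$ be a cubic graph of girth $g>\tau$. Cubic graphs of arbitrarily large girth exist [21]. Form a graph on the pairs $(i,\omega)$, where $i$ is a node of $\Gamma$ and $\omega$ is a set of its edges. For each edge $e=ii'$ of $\Gamma$, join $(i,\omega)$ to $(i',\omega\triangle\{e\})$.

Let $G_0$ be a connected component, with $N_0$ nodes. It covers $\Gamma$, so it is cubic and has girth at least $g$. Let $G$ consist of $M$ disjoint copies of $G_0$, and put
$$k=\frac{6rN_0}{c_0\tau}.$$

For $v=(i,\omega)$, let $B(v)$ consist of the nodes $(i',\omega')$ in the same copy with $|\omega\triangle\omega'|\le\tau$. The edge set $\omega\triangle\omega'$ has odd degree exactly at $i$ and $i'$, or nowhere if $i=i'$. It has fewer than $g$ edges, so it is a path starting at $i$, possibly empty. This path determines the node. Hence $|B(v)|\le b$.

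*A random labeling of one copy.* Independently for $j=1,\dots,r$, choose a uniform bit $\chi_j$ and a set $A_j$ containing each edge of $\Gamma$ independently with probability $1/\tau$. Give $(i,\omega)$ label $2$ if $\chi_j+|A_j\cap\omega|$ is even for every $j$. Give label $1$ to all other nodes of $G$.

Each node of the copy has label $2$ with probability $2^{-r}$. For $u\notin B(v)$,
$$\Pr(y_u=2\mid y_v=2)\le\Big(\frac{1+(1-2/\tau)^\tau}2\Big)^r\le(5/8)^r\le\eta/2.\tag{14}$$
Each edge of the copy is cut with probability at most $r/\tau$. Markov's inequality gives $\Pr(\operatorname{cut}(y)>k)\le c_0/4$.

*Every averaging matrix has large risk.* Call $v$ local if its row puts mass at least $\frac12-\eta$ on $B(v)$. If at least half of all nodes are local, Lemma 4(a) gives risk at least $N\eta\zeta^b/2\ge c_0N_0$.

Otherwise, at least half of the nodes of some copy are not local. Label that copy randomly as above. By (14) and Lemma 4(b), each of its nonlocal nodes is misclassified with probability at least $c_0$. The expected number of errors in this copy is thus at least $c_0N_0/2$. Labelings with cut greater than $k$ contribute at most $c_0N_0/4$. In both cases the risk is at least
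$$\frac{c_0N_0}4=\frac{c_0^2}{24r}\,\tau k.\tag{15}$$

*The minimax risk is small.* Use vote, then cut, with $m$ base models and $\lambda=2$. By (1), each vote errs with probability at most $4^{-12}$.

The expression maximized in $F_2$ is additive over the connected components of $S$. A nonempty connected set with fewer than $g$ nodes induces a tree. It has $\partial(S)\ge|S|$ and contributes negatively. A larger set contributes positively only if $|S\cap E|\ge|S|/4$. A cubic graph has at most $N(3e)^s$ connected sets of size $s$ [4]. Therefore, by (4),
$$\mathbb EF_2(E)\le N\sum_{s\ge g}\frac{3s}2\Big(\frac{3e}{32}\Big)^s.$$

For fixed $\tau$, the ratio $k/N$ does not depend on $g$. Choose $g$ so large that $2\mathbb EF_2(E)+\ln(2N)\le k$. Lemma 3 then gives $\bar R\le13k$.

Finally, put $\delta=13k/N=78r/(c_0\tau M)$. As $\tau\to\infty$, we have $\delta\to0$ and $\ln\ln(1/\delta)=\tau\ln2+O(1)$. The theorem follows from (15). ∎

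### Proof of Theorem 4

Write the labels as $\pm1$, and let $D(x)$ be the relative entropy of $\mathrm{Bernoulli}(x)$ with respect to $\mathrm{Bernoulli}(1/4)$. We use the values
$$2D(\tfrac12)>0.2876,\qquad D(\tfrac58)>0.31,\qquad D(\tfrac38)>0.038,$$
$$D(\tfrac13)<0.0174,\qquad D(\tfrac{13}{24})+D(\tfrac7{16})<0.2762.$$

Let $n$ and $k$ be large integers. A *barbell* consists of two cliques of size $n$ with edge weights $k+1$, joined by one edge of weight $1$. Let $G$ consist of $M=\lceil ke^{n/4}\rceil$ barbells. A labeling with cut at most $k$ is constant on each clique and splits at most $k$ barbells.

*A nonlinear rule.* In each barbell, compute the mean prediction of each clique. If one mean is at least $1/4$ and the other is at most $-1/4$, label the cliques by their own signs. Otherwise give both the sign of the sum.

By Chernoff's bound, an unsplit barbell contains an error with probability at most $e^{-2nD(1/2)}+2e^{-nD(5/8)}$. For a split barbell the probability is at most $2e^{-nD(3/8)}$. Thus $R_1(G,k)\le5e^{-0.2876n}N$. For $k$ large enough, $\bar R\le\delta N$ with $\delta=6e^{-0.2876n}$.

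*An estimate for linear forms.* Let $\xi_1,\dots,\xi_{2n}$ be independent signs under each of two laws $\mathbb P$ and $\mathbb Q$, with all means in $[-\frac12,\frac12]$. Let $Y$ be a linear form in these signs with $\mathbb E_{\mathbb Q}Y\le0$. Then
$$\mathbb P(Y\le0)\ge\exp\big(-\mathrm{KL}(\mathbb Q\|\mathbb P)-O(\sqrt n)\big),\tag{16}$$
with an absolute implied constant.

Indeed, under $\mathbb Q$ the fourth central moment of $Y$ is at most a constant times its squared variance. Hölder's inequality then gives $\mathbb Q(Y\le0)\ge c_1$ for an absolute $c_1>0$. The log-likelihood ratio has variance $O(n)$, so it is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)+O(\sqrt n)$ outside an event of $\mathbb Q$-probability $c_1/2$. Changing measure proves (16).

*Linear filters.* Split $k$ uniformly chosen barbells, and give every barbell an independent uniform overall sign. Fix a node $v$. Let $s$ be the total weight its row gives to its own clique, and $s'$ the total weight it gives to the other clique of its barbell.

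Let $Y=y_v\sum_uP_{vu}x_u$, with the sum restricted to this barbell. Given which barbells are split, the rest of the sum is symmetric and independent of $Y$. So $v$ is misclassified with probability at least $\frac14\Pr(Y\le0)$. There are two cases.

- If $s'>2s/3$, condition on the barbell being split, which has probability at least $e^{-n/4}/2$. Change the means of $y_vx_u$ on the two cliques from $(\frac12,-\frac12)$ to $(\frac13,-\frac12)$. The mean of $Y$ becomes negative, and the relative entropy is $nD(\frac13)$.
- If $s'\le2s/3$, condition on the barbell being unsplit, which has probability at least $1/2$. Change the means from $(\frac12,\frac12)$ to $(-\frac1{12},\frac18)$. The mean of $Y$ becomes nonpositive, and the relative entropy is $n(D(\frac{13}{24})+D(\frac7{16}))$.

By (16), every node is misclassified with probability at least $e^{-0.2762n-O(\sqrt n)}$. This exceeds $\delta^{0.97}$ for large $n$. ∎

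### Proof of Theorem 5

Use the notation of Lemma 4. Fix an integer $J\ge8/\eta$, let $n$ be large and even, and put $k=(J-1)n^2$. The graph has two components, each a complete graph on $Jn$ nodes.

The first component is divided into $J$ blocks of size $n$. Its edges have weight $k+1$ inside blocks and weight $1$ between blocks. In the second component, the edges of a perfect matching have weight $W\ge k+1$, and all other edges have weight $k+1$.

Every labeling with cut at most $k$ is constant on each block and on the second component. Taking the plurality of one base model on each of these sets gives $R_1(G,k)\le N(3/4)^{n/2}\le1$.

Each component is regular, so $\hat A$ is the transition matrix of an aperiodic random walk on it with uniform stationary law. Choose $T$ such that, in the first component, the walk is in its starting block with probability at most $2/J$ at every time $j>T$. Then choose $W$ so large that, in the second component, the walk leaves its matched pair within $T$ steps with probability at most $\eta/4$.

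Let $\alpha=\sum_{j\le T}c_j$. If $\alpha\ge\frac12-\frac{3\eta}4$, every row in the second component puts mass at least $\frac12-\eta$ on its own pair. Lemma 4(a) gives risk at least $\eta\zeta^2Jn$.

Otherwise, give label $2$ to one block and label $1$ to all other nodes. This labeling has cut exactly $k$. Every row in that block puts mass at most $\alpha+2/J\le\frac12-\frac\eta2$ on the block. Lemma 4(b) gives risk at least $\eta n/2$. Since $N=2Jn$, both bounds are at least $cN$. ∎
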